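\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Stability of linear systems controlled by deep random ReLU networks:
an exact criterion and its complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work analyzes open-loop stable linear systems controlled by deep ReLU networks with independent Gaussian weights, the standard (He) scaling and no biases. The network has $N$ hidden layers, and its width equals the state dimension $n\ge C_0N^{32}$. First, we show that with high probability the network amplifies no input by more than an absolute constant, and maps every unit input to within $O(N^{-1/2})$ of a single ray. This includes inputs chosen with knowledge of the weights. Second, we prove that for large depth the closed loop is globally exponentially stable with high probability, with constants independent of depth and width, if and only if a scalar recursion determined by the plant has no nonzero solution bounded in the past. In that case the $\ell_2$ gain is also bounded independently of depth and width. Finally, we show that deciding this criterion is coNP-hard for plants that consist of identical copies of a rational system with a measured output.
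\end{abstract}

\section{Introduction}
A neural network in a feedback loop has to behave well from every initial condition, not only from those that were simulated. Sufficient conditions for this can be checked by semidefinite programming (SDP)~\cite{korda,yin}, but no algorithm settles all instances. Using~\cite{bbkt}, Korda~\cite{korda} showed that stability of a linear system controlled by a ReLU network is undecidable. The same paper reports that randomly generated loops caused no difficulty and suggests an average-case analysis. This work provides such an analysis for deep networks with Gaussian weights and no biases, whose width equals the state dimension and is at least a fixed polynomial in the depth.

Randomness of the weights does not remove the worst case over initial conditions. When the input dimension equals the width, each layer stretches some inputs by a constant factor greater than one, and multiplying these factors gives a bound exponential in the depth $N$. Even without activation functions, a product of $N$ normalized Gaussian matrices has norm of order $\sqrt N$~\cite{psg}. We prove that with ReLU activations the worst-case amplification is \emph{bounded}. The reason is that the set of inputs whose norm changes in a layer loses Gaussian width, and the kink of the ReLU removes further width in every layer.

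As a consequence, after a transient the controller acts as the map $y\mapsto\|y\|v$ for a single random vector $v$. This reduces the loop to a scalar nonlinear recursion. The resulting threshold can differ by an arbitrarily large factor from the one suggested by the peak of the frequency response.

For inputs fixed in advance, it is well known that wide random ReLU networks preserve norms and shrink angles~\cite{he,chosaul,poole,hayou}. Estimates valid for all inputs are available for fixed depth~\cite{geuchen}, or when the width is much larger than the input dimension~\cite{handvor,infocost}. The closest work is~\cite{berlyand}, which bounds the output norm over all inputs in order to study global stability of random autoencoders. The idea of following the Gaussian width of a set through the layers appears in~\cite{giryes}. We know of no earlier bound that is uniform in the depth when the input dimension equals the width. On the complexity side, stability of piecewise linear systems with two regions is NP-hard~\cite{bt}, and static verification of ReLU networks stays hard when noise is added to adversarially chosen weights~\cite{solt}. In our hardness result the controller is entirely random. The contributions are the following.
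\begin{itemize}
\item Worst-case bounds on the norm and the direction of the output of a deep random ReLU network, with constants independent of the depth (Theorem~\ref{thm:net}).
\item For open-loop stable linear plants, a necessary and sufficient condition for global exponential stability with high probability, uniformly in large depth and width (Theorem~\ref{thm:main}).
\item A proof that, for output feedback, distinguishing loops that are stable with high probability from loops that diverge with high probability is coNP-hard (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Problem setting}
We consider the closed loop
\begin{equation}\label{eq:cl}
x_{t+1}=Ax_t+B\psi(Hx_t)+w_t
\end{equation}
with state $x_t\in\Rb^n$, disturbance $w_t\in\Rb^n$ and $A,B,H\in\Rb^{n\times n}$. State feedback is the case $H=I$. Unless stated otherwise, $w_t=0$. The controller is
\begin{equation}\label{eq:nn}
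\psi(y)=W_{N+1}h_N(y),\qquad h_0(y)=y,\qquad h_i(y)=\sqrt2\,\big(W_ih_{i-1}(y)\big)_+ ,
\end{equation}
where $(\cdot)_+$ is the ReLU applied componentwise and the $W_i$ are independent $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries. This is the scaling of~\cite{he}; an additional constant gain can be absorbed in $B$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

\begin{assumption}\label{as:plant}
The matrices $A,B,H$ are deterministic and are given for an infinite set of dimensions $n$. There are $L\ge1$ and $\lambda\in(0,1)$, independent of $n$, such that $\|A^j\|\le L\lambda^j$ for $j\ge0$ and $\|B\|,\|H\|\le L$. For all $i,j\ge1$ the limit
\[
K_{ij}=\lim_{n\to\infty}\frac1n\tr\big[(HA^{i-1}B)^\top HA^{j-1}B\big]
\]
exists.
\end{assumption}
Given the norm bounds, the limits always exist along a subsequence. The kernel $K$ is positive semidefinite and $|K_{ij}|\le L^6\lambda^{i+j-2}$. Hence $|b|_K=(\sum_{i,j\ge1}K_{ij}b_ib_j)^{1/2}$ is a seminorm on bounded sequences. The recursion that governs the loop is
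\begin{equation}\label{eq:rec}
a_t=\big|(a_{t-1},a_{t-2},\ldots)\big|_K .
\end{equation}

\begin{example}[Replicated plant]\label{ex:rep}
Let $A_0,B_0,H_0\in\Rb^{P\times P}$ with $A_0$ Schur stable. For $n$ divisible by $P$, let $A=A_0\otimes I$, $B=B_0\otimes I$ and $H=H_0\otimes I$. Then Assumption~\ref{as:plant} holds with
\[
K_{ij}=\frac1P\tr\big[(H_0A_0^{i-1}B_0)^\top H_0A_0^{j-1}B_0\big].
\]
The copies of the plant interact only through the network.
\end{example}

Below, $c$ and $C$ are positive absolute constants whose values may change from line to line. We use the following standard facts~\cite{vershynin}: Gaussian concentration for Lipschitz functions, the Bernstein and Hanson--Wright inequalities, and the bound $\Pb(\|W_i\|>3)\le 2\exp(-cn)$.

\section{Worst-case analysis of the network}
Let $\xi,\xi'$ be independent $\mathcal N(0,I/n)$ vectors in $\Rb^n$, independent of the weights. The normalized Gaussian width of a nonempty bounded set $S$ is
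\[
\omega(S)=\Eb\sup_{u\in S}\ip{\xi}{u}.
\]
For subsets of the unit sphere, $0\le\omega(S)\le1$. An orthogonal projection does not increase the width, and moving each point by at most $\delta$ changes the width by at most $\delta$.

\begin{theorem}\label{thm:net}
There are absolute constants $C_0,C$ and a unit vector $e$, depending only on $W_1,\ldots,W_N$, with the following property. Let $n\ge C_0N^{32}$ and let $S$ be a deterministic subset of the unit sphere. With probability at least $1-\exp(-2\sqrt n)$:
\begin{enumerate}
\item For all $y\in S$,
\begin{equation}\label{eq:norm}
\big|\,\|h_N(y)\|-1\,\big|\le C\big(\sqrt{\omega(S)}+1/N\big).
\end{equation}
\item For all $y\in\Rb^n$,
\begin{equation}\label{eq:collapse}
\|h_N(y)\|\le C\|y\|,\qquad \big\|\,h_N(y)-\|h_N(y)\|\,e\,\big\|\le \frac{C}{\sqrt N}\|y\|.
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses three lemmas. In the first two, $W$ has the law of $W_1$. The first is a form of Gordon's inequality; the way the auxiliary variable is removed follows~\cite{toh}.

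\begin{lemma}\label{lem:gordon}
Let $S$ be a finite set of unit vectors, let $\mathcal V\subset\Rb^n$ be open and let $\delta>0$. Then
\[
\Pb(WS\cap\mathcal V\ne\emptyset)\le 2\,\Pb\big(\dist(\xi,\mathcal V)<\omega(S)+2\delta\big)+2\exp(-n\delta^2/2).
\]
\end{lemma}
\begin{proof}
Gordon's theorem~\cite{gordon} states the following. Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays with equal variances, with $\Eb X_{ij}X_{ik}\le\Eb Y_{ij}Y_{ik}$, and with $\Eb X_{ij}X_{lk}\ge\Eb Y_{ij}Y_{lk}$ for $i\ne l$. Then for all real $\tau_{ij}$,
\[
\Pb\Big(\bigcap_i\bigcup_j\{X_{ij}\ge\tau_{ij}\}\Big)\ge\Pb\Big(\bigcap_i\bigcup_j\{Y_{ij}\ge\tau_{ij}\}\Big).
\]
Let $i$ range over pairs $(u,x)\in S\times\mathcal V$ and $j$ over unit vectors $z$. With $g$ an independent standard normal variable, take
\[
X_{ij}=\ip{z}{Wu}+g/\sqrt n,\qquad Y_{ij}=\ip{z}{\xi}-\ip{\xi'}{u},\qquad \tau_{ij}=\ip zx+\delta .
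\]
The covariance of $X$ minus that of $Y$ is $(1-\ip z{z'})(1-\ip u{u'})/n$. This is nonnegative and vanishes for $u=u'$. Passing to the limit from finite index sets gives
\[
\Pb\big(\dist(WS,\mathcal V)+g/\sqrt n<\delta\big)\le\Pb\big(\dist(\xi,\mathcal V)<\max_{u\in S}\ip{\xi'}u+\delta\big).
\]
The event on the left occurs if $WS$ meets $\mathcal V$ and $g\le0$. The maximum on the right exceeds $\omega(S)+\delta$ with probability at most $\exp(-n\delta^2/2)$.
\end{proof}

The next lemma describes one layer, $\Phi(u)=\sqrt2(Wu)_+$. The \emph{direction} of a vector $h$ is $h/\|h\|$; the direction of $0$ is, by convention, the first coordinate vector. Given $\delta>0$, let $r(u)$ be the smallest multiple of $\delta$ that is strictly larger than $\|\Phi(u)\|$.

\begin{lemma}\label{lem:layer}
Let $\delta,\theta\in(0,1]$, let $S$ be a finite set of unit vectors with $\omega(S)\le\theta$, and let $e$ be a unit vector. With probability at least $1-C\delta^{-1}\exp(-cn\delta^2)$, we have $\|W\|\le3$ and:
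\begin{enumerate}
\item For every value $r$ taken by $r(\cdot)$ on $S$, the set $S_r$ of directions of the vectors $\Phi(u)$ with $u\in S$, $r(u)=r$, satisfies
\begin{equation}\label{eq:trade}
r\,\omega(S_r)+c\sqrt\theta\,|r-1|\le\theta-c\theta^2+C\delta/\theta .
\end{equation}
\item For every $u\in S$ with $\ip ue\ge0$, writing $b=\dist(u,\Rb e)$,
\begin{equation}\label{eq:angle}
\dist\big(\Phi(u),\Rb\Phi(e)\big)\le b-cb^2+C(\theta+\delta).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $n\delta^2$ exceeds a large absolute constant, since otherwise the probability bound is vacuous.

\emph{Part 1.} Let $g,g'$ be independent standard normal variables, let $g_-=(-g)_+$, and let $|\mu|\le1/2$. Maximizing separately over $s\ge0$ and $s\le0$ gives
\begin{align*}
F_\mu(g,g')&:=\sup_{s\in\Rb}\Big\{\sqrt2\,\theta g's_++\frac\mu2s_+^2-\frac12(s-g)^2\Big\}\\
&=\max\Big\{\frac{(g+\sqrt2\,\theta g')_+^2}{2(1-\mu)},\ \frac{g_-^2}2\Big\}-\frac{g^2}2 .
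\end{align*}
The maximum of two numbers is their sum minus their minimum. On the event $\{-\theta\le g\le-\theta/2,\ g'\ge2\}$, which has probability at least $c\theta$, the minimum is at least $\theta^2/8$. Therefore, for an absolute constant $c_1\in(0,1]$,
\begin{equation}\label{eq:EF}
\Eb F_\mu\le\frac{1+2\theta^2}{4(1-\mu)}-\frac14-c_1\theta^3
=\frac\mu4+\frac{2\theta^2+\mu^2}{4(1-\mu)}-c_1\theta^3 .
\end{equation}
Take $\mu=\pm c_1\theta^{3/2}/3$. The last fraction in~\eqref{eq:EF} is at most $\theta^2/2+\theta^2|\mu|+\mu^2/2$, so
\[
\Eb F_\mu\le\mu/4+\theta^2/2-c_1\theta^3/2 .
\]
Since $|F_\mu|\le C(g^2+g'^2)$, Bernstein's inequality applies to the average of $F_\mu(\sqrt n\xi_j,\sqrt n\xi'_j)$ over the coordinates $j$. Hence, with probability at least $1-C\exp(-cn\delta^2)$, for both signs of $\mu$ and all $x\in\Rb^n$, the vector $h=\sqrt2x_+$ satisfies
\[
\theta\ip{\xi'}h+\frac\mu4\big(\|h\|^2-1\big)\le\frac12\|x-\xi\|^2+\frac{\theta^2}2-\frac{c_1\theta^3}2+\delta .
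\]
Suppose that $\|x-\xi\|\le\theta+2\delta$. Choose the sign of $\mu$ equal to that of $\|h\|^2-1$, use $|\|h\|^2-1|\ge|\|h\|-1|$, and divide by $\theta$. This gives
\begin{equation}\label{eq:probe}
\ip{\xi'}h+\frac{c_1}{12}\sqrt\theta\,\big|\|h\|-1\big|\le\theta-\frac{c_1}2\theta^2+\frac{5\delta}\theta .
\end{equation}
Conditionally on $\xi'$, apply Lemma~\ref{lem:gordon} to the set $\mathcal V$ of all $x$ that violate~\eqref{eq:probe}. It follows that, with probability at least $1-C\exp(-cn\delta^2)$ over $(W,\xi')$, inequality~\eqref{eq:probe} holds for all $h\in\Phi(S)$.

By Markov's inequality, outside a set of $W$ of probability $C\exp(-cn\delta^2)$, we have $\|W\|\le3$ and the last event has conditional probability greater than $1/2$. Fix such a $W$ and a value $r$, and let $\mathcal H=\{\Phi(u):u\in S,\ r(u)=r\}$. This set lies in the ball of radius $5$, so $\max_{h\in\mathcal H}\ip{\xi'}h\ge\omega(\mathcal H)-\delta$ with probability greater than $1/2$. Some $\xi'$ therefore has both properties. Evaluate~\eqref{eq:probe} at the maximizing $h$, and use $|\|h\|-r|\le\delta$ and $r\omega(S_r)\le\omega(\mathcal H)+\delta$. This proves~\eqref{eq:trade}.

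\emph{Part 2.} Write $u=\cos\alpha_u\,e+\sin\alpha_u\,z_u$ with $\alpha_u\in[0,\pi/2]$ and $z_u$ a unit vector orthogonal to $e$. Group the vectors $u$ according to the value $\alpha$ obtained by rounding $\alpha_u$ down to a multiple of $\delta$. There are at most $C/\delta$ groups. The set $Z$ of vectors $z_u$ in one group satisfies $\sin\alpha\cdot\omega(Z)\le\theta+\delta$.

Define $\alpha'\in[0,\pi/2]$ by
\[
\cos\alpha'=2\,\Eb\big[g_+(g\cos\alpha+g'\sin\alpha)_+\big]=\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}\pi ,
\]
which is the arc-cosine formula of~\cite{chosaul}, and put
\[
f(x)=\big\|\sqrt2(\cos\alpha\,We+\sin\alpha\,x)_+-\cos\alpha'\,\Phi(e)\big\| .
\]
Averaging over $We$ and $\xi$ gives $\Eb f(\xi)^2=\sin^2\alpha'$. By Gaussian concentration, $f(\xi)\le\sin\alpha'+\delta$ with probability at least $1-\exp(-cn\delta^2)$. The function $f$ is $\sqrt2\sin\alpha$-Lipschitz, and the restriction of $W$ to $e^\perp$ is independent of $We$. Conditionally on $We$, apply Lemma~\ref{lem:gordon} to $Z$ and a superlevel set of $f$. With probability at least $1-C\exp(-cn\delta^2)$ we get
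\[
f(Wz)\le\sin\alpha'+\sqrt2\,\theta+C\delta\qquad\text{for all }z\in Z .
\]
If $\|W\|\le3$, the left side of~\eqref{eq:angle} is at most $f(Wz_u)+5\delta$. Finally,
\[
\cos\alpha'-\cos\alpha=\frac1\pi\int_0^\alpha s\sin s\,ds\ge c\alpha^3,\qquad \cos\alpha'\ge\frac1\pi .
\]
Thus $\sin^2\alpha'\le\sin^2\alpha-c\sin^3\alpha$, and so $\sin\alpha'\le\sin\alpha-c\sin^2\alpha$. Since $|b-\sin\alpha|\le\delta$, a union bound over the groups proves~\eqref{eq:angle}.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $c,\kappa>0$. If nonnegative numbers satisfy $s_{i+1}\le s_i-cs_i^2+\kappa$ for $j\le i<l$, then
\[
s_l\le\max\Big\{\sqrt{2\kappa/c}+\kappa,\ \frac{2}{c(l-j)}\Big\}.
\]
\end{lemma}
\begin{proof}
While $s_i\ge\sqrt{2\kappa/c}$, the sequence decreases and $1/s_{i+1}\ge1/s_i+c/2$. Once it falls below $\sqrt{2\kappa/c}$, it can never exceed this value by more than $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
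Let $e_0$ be the first coordinate vector, let $e_i$ be the direction of $(W_ie_{i-1})_+$, and put $e=e_N$. We prove~\eqref{eq:norm} and~\eqref{eq:collapse} for $y$ in a finite set $S$ of unit vectors, with failure probability at most $\frac12\exp(-2\sqrt n)$. The theorem follows by continuity and homogeneity, on exhausting dense subsets of $S$ and of the sphere. We may assume that $N$ exceeds any given absolute constant, because $\|h_N(y)\|\le5^N\|y\|$ when all $\|W_i\|\le3$.

Put $\eta=N^{-4}$ and $\delta=\eta^2$. For $y\in S$, let $u_0=y$, and let $\varrho_i$ and $u_i$ be the norm and the direction of $\sqrt2(W_iu_{i-1})_+$. Then $h_i(y)=\varrho_1\cdots\varrho_iu_i$. Let $r_i$ be the smallest multiple of $\delta$ strictly larger than $\varrho_i$.

The \emph{class} of $y$ at level $i$ consists of the points of $S$ with the same $(r_1,\ldots,r_i)$. Let $\theta_i\in[\eta,1]$ be the larger of $\eta$ and the width of the set of vectors $u_i$ over this class. The classes at level $i$, the numbers $\theta_i$ and the vector $e_i$ are determined by $W_1,\ldots,W_i$. When these matrices have norm at most $3$, there are at most $(6/\delta)^i$ classes. We apply Lemma~\ref{lem:layer} to $W_{i+1}$, conditionally on the earlier layers, for each class. The total failure probability is at most
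\[
CN(6/\delta)^{N+1}\exp(-cn/N^{16})\le\tfrac12\exp(-2\sqrt n),
\]
provided that $C_0$ is large. We work on the complementary event and fix $y\in S$.

\emph{Norms.} Put $R_i=r_1\cdots r_i$, $R_0=1$ and $\omega_i=R_i\theta_i$. Multiplying~\eqref{eq:trade} by $R_i$ gives
\begin{equation}\label{eq:step}
\omega_{i+1}+c\sqrt{\omega_i/R_i}\;|R_{i+1}-R_i|\le\omega_i-c\,\omega_i^2/R_i+C\eta R_i .
\end{equation}
We use three elementary inequalities:
\[
\sqrt{\omega_{i+1}}\le\sqrt{\omega_i}+\frac{\omega_{i+1}-\omega_i}{2\sqrt{\omega_i}},\qquad
\frac{|R_{i+1}-R_i|}{\sqrt{R_i}}\ge\big|\sqrt{R_{i+1}}-\sqrt{R_i}\big|,\qquad \omega_i\ge\eta R_i .
\]
They turn~\eqref{eq:step} into
\[
\sqrt{\omega_{i+1}}+c\,\big|\sqrt{R_{i+1}}-\sqrt{R_i}\big|\le\sqrt{\omega_i}+C\sqrt{\eta R_i}.
\]
This telescopes. Since $N\sqrt\eta=1/N$, for $j\le i\le N$ we obtain
\begin{equation}\label{eq:tele}
\big|\sqrt{R_i}-\sqrt{R_j}\big|\le C\sqrt{\omega_j}+\frac CN\max_{j\le l\le N}\sqrt{R_l}.
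\end{equation}
As $\omega_j\le R_j$ and $N$ is large, maximizing over $i$ shows that $R_i\le CR_j$ whenever $i\ge j$. In particular $R_i\le C$. The rounding error is therefore
\[
0\le R_i-\|h_i(y)\|\le\delta\sum_{j=1}^iR_{j-1}\frac{R_i}{R_j}\le CN\delta .
\]
Now~\eqref{eq:tele} with $j=0$ and $i=N$ gives~\eqref{eq:norm}. The first bound in~\eqref{eq:collapse} follows from $R_N\le C$.

\emph{Directions.} From~\eqref{eq:step} and $R_i\le C$ we get $\omega_{i+1}\le\omega_i-c\omega_i^2+C\eta$. By Lemma~\ref{lem:decay}, $\omega_i\le C/N$ for $i\ge N/2$. Let $b_i=\dist(h_i(y),\Rb e_i)$. For $i\ge1$ the vectors $u_i$ and $e_i$ have nonnegative entries, so~\eqref{eq:angle} applies. Multiplying it by $\|h_i(y)\|\le R_i\le C$ gives
\[
b_{i+1}\le b_i-cb_i^2+C/N\qquad(N/2\le i<N).
\]
By Lemma~\ref{lem:decay} again, $b_N\le C/\sqrt N$. Since $\ip{h_N(y)}{e}\ge0$, we have $\|h_N(y)-\|h_N(y)\|e\|\le\sqrt2\,b_N$.
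\end{proof}

\section{Stability analysis}
We now relate the loop~\eqref{eq:cl} to the recursion~\eqref{eq:rec}.

\begin{definition}\label{def:rec}
The recursion~\eqref{eq:rec} is \emph{stable} if its only bounded solution $(a_t)_{t\le0}$ is zero. It is \emph{robustly unstable} if there are $\eta>0$ and a bounded nonnegative history $(a_t)_{t<0}$ such that every nonnegative continuation with
\begin{equation}\label{eq:pseudo}
\big|\,a_t-|(a_{t-1},a_{t-2},\ldots)|_K\big|\le\eta\sup_{s<t}a_s\qquad(t\ge0)
\end{equation}
is unbounded.
\end{definition}

We say that a property holds \emph{for large networks} if there is $N_0$ such that it holds with probability at least $1-\exp(-\sqrt n)$ whenever $N\ge N_0$ and $n\ge C_0N^{32}$ is one of the dimensions in Assumption~\ref{as:plant}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:plant} hold.
\begin{enumerate}
\item If~\eqref{eq:rec} is stable, there are $M$ and $\mu<1$, independent of $N$ and $n$, such that for large networks $\|x_t\|\le M\mu^t\|x_0\|$ for all $x_0$ and all $t\ge0$.
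\item If~\eqref{eq:rec} is not stable, no such $M$ and $\mu$ exist. More precisely, there is $c_*>0$ such that for each fixed $\tau$, for large networks, some $x_0\ne0$ satisfies $\|x_\tau\|\ge c_*\|x_0\|$.
\item If~\eqref{eq:rec} is robustly unstable, then for large networks the loop has an unbounded trajectory.
\end{enumerate}
\end{theorem}

With $e$ from Theorem~\ref{thm:net}, define
\[
a(y)=\|h_N(y)\|,\qquad v=W_{N+1}e,\qquad G_j=A^{j-1}Bv .
\]
The letter $D$ denotes constants that depend only on $L$ and $\lambda$.

\begin{lemma}\label{lem:event}
For each fixed integer $T\ge1$, the following event $\mathcal E_T$ holds for large networks.
\begin{enumerate}
\item $\|v\|\le3$, and for all $y$ we have $a(y)\le C\|y\|$ and $\|\psi(y)-a(y)v\|\le\|y\|/T$.
\item If $|b_j|\le R$ for all $j\ge1$ and $\|x-\sum_jb_jG_j\|\le\vartheta R$ with $\vartheta\le1$, then
\begin{equation}\label{eq:static}
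\big|\,a(Hx)-|b|_K\big|\le DR\sqrt{\vartheta+\lambda^T+1/T}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 follows from~\eqref{eq:collapse} and $\|W_{N+1}\|\le3$ once $N\ge CT^2$.

Conditionally on $W_1,\ldots,W_N$, the vector $v$ is $\mathcal N(0,I/n)$. Hence $v$ is independent of the hidden layers, and so is the subspace $E=\operatorname{span}\{HG_1,\ldots,HG_T\}$. For $l=1,\ldots,N$, the set of unit vectors within distance $l/N$ of $E$ has width at most $\sqrt{T/n}+l/N$. Conditionally on $v$, apply~\eqref{eq:norm} to these $N$ sets. For large $N$ this gives
\begin{equation}\label{eq:holder}
\big|a(y)-\|y\|\big|\le C\sqrt{\|y\|\dist(y,E)}+\|y\|/T\qquad\text{for all }y .
\end{equation}
By the Hanson--Wright inequality and Assumption~\ref{as:plant}, for large $n$ we also have $|\ip{HG_i}{HG_j}-K_{ij}|\le T^{-3}$ for $i,j\le T$, except with probability exponentially small in $n$. For large $N$, all the failure probabilities add up to less than $\exp(-\sqrt n)$.

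Given $x$ and $b$ as in part~2, put $y'=\sum_{j\le T}b_jHG_j\in E$. Then
\[
\|Hx\|\le DR,\qquad\|Hx-y'\|\le DR(\vartheta+\lambda^T),\qquad\big|\|y'\|-|b|_K\big|\le R/\sqrt T+DR\lambda^T .
\]
Combining these bounds with~\eqref{eq:holder} proves~\eqref{eq:static}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $\mathcal E_T$ and allow disturbances. Given a trajectory and a bounded history $(a_t)_{t<0}$, put
\[
a_t=a(Hx_t)\quad(t\ge0),\qquad d_t=x_t-\sum_{j\ge1}a_{t-j}G_j .
\]
Then $d_{t+1}=Ad_t+B(\psi(Hx_t)-a_tv)+w_t$, and therefore
\begin{equation}\label{eq:d}
\|d_t\|\le L\lambda^t\|d_0\|+D\max_{0\le s<t}\big(\|x_s\|/T+\|w_s\|\big).
\end{equation}

\emph{Part 1.} We claim that there is a $T$ such that, for any $N$ and $n$, on $\mathcal E_T$ every trajectory satisfies
\begin{equation}\label{eq:raz}
\|x_{2T}\|\le\max\Big\{\frac12\max_{0\le s<2T}\|x_s\|,\ T\max_{0\le s<2T}\|w_s\|\Big\}.
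\end{equation}
Otherwise, for each $T$ there is a violating trajectory of some loop in $\mathcal E_T$. By homogeneity we may take $\|x_{2T}\|=1$, so that $\|x_s\|\le2$ and $\|w_s\|\le1/T$ for $s<2T$. Use the zero history. Then $a_t\le D$ for $t\le2T$, and~\eqref{eq:d} gives $\|d_t\|\le D(\lambda^T+1/T)$ for $T\le t\le2T$. By~\eqref{eq:static}, on this interval the sequence $a_t$ satisfies~\eqref{eq:rec} up to an error that tends to zero as $T\to\infty$.

Along a subsequence, $(a_{2T+t})_{t\le0}$ converges pointwise. By dominated convergence the limit is a bounded solution of~\eqref{eq:rec}. It is nonzero, because
\[
1=\|x_{2T}\|\le3L^2\sum_{j\ge1}\lambda^{j-1}a_{2T-j}+\|d_{2T}\| .
\]
This contradicts stability of~\eqref{eq:rec} and proves the claim.

Fix this $T$. Let $\mu=2^{-1/(2T)}$ and $\beta_t=\mu^t\|x_0\|+\sum_{s=0}^{t-1}\mu^{t-1-s}\|w_s\|$. Since $\|x_{t+1}\|\le D\|x_t\|+\|w_t\|$, there is $M\ge2T$, depending only on $T$, $L$ and $\lambda$, such that
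\begin{equation}\label{eq:iss}
\|x_t\|\le M\beta_t
\end{equation}
for $t<2T$. For $t-2T\le s<t$ we have $\beta_s\le2\beta_t$ and $\|w_s\|\le2\beta_t$. Hence~\eqref{eq:raz}, shifted in time, extends~\eqref{eq:iss} to all $t$ by induction. Taking $w=0$ proves part~1.

\emph{Part 3.} Let $w=0$, take any bounded nonnegative history, and start from $x_0=\sum_ja_{-j}G_j$, so that $d_0=0$. Put $R_t=\sup_{s<t}a_s$. If $\|d_s\|\le R_s$ for $s<t$, then $\|x_s\|\le DR_t$ for $s<t$, and~\eqref{eq:d} gives $\|d_t\|\le DR_t/T$. For large $T$, this bound holds for all $t$ by induction. By~\eqref{eq:static}, the sequence $a_t$ satisfies~\eqref{eq:pseudo} with $\eta=\eta_T:=D\sqrt{\lambda^T+1/T}$.

Choose the history from Definition~\ref{def:rec} and $T$ large. Then $a_t$ is unbounded. Since $a_t\le CL\|x_t\|$, so is $x_t$.

\emph{Part 2.} Let $(a^*_t)_{t\le0}$ be a nonzero bounded solution. After scaling and shifting, $a^*_t\le1$ for all $t\le0$ and $a^*_0\ge1/2$. Run the construction of part~3 with the history $a_t=a^*_{t-\tau}$, $t<0$. The seminorm $|\cdot|_K$ is Lipschitz for the supremum norm. Hence $a_t\to a^*_{t-\tau}$ for $0\le t\le\tau$ as $T\to\infty$, uniformly on $\mathcal E_T$. For large $T$ we get $a_\tau\ge1/3$, and so $\|x_\tau\|\ge1/(3CL)$. On the other hand, $\|x_0\|\le3L^2/(1-\lambda)$.
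\end{proof}

\subsection{Semidefinite programming verification}
For the replicated plant of Example~\ref{ex:rep}, consider the system
\begin{equation}\label{eq:small}
Z^+=A_0Z+aB_0,\qquad a\ge0,\qquad Pa^2=\|H_0Z\|_F^2,
\end{equation}
with state $Z\in\Rb^{P\times P}$. Its feedback is scalar, continuous and semialgebraic, so the sum-of-squares method of~\cite{korda} applies to it. The size of the resulting SDP depends neither on $n$ nor on $N$.

\begin{corollary}
If~\eqref{eq:small} is globally asymptotically stable, in particular if the SDP of~\cite[Section~3.1]{korda} is feasible for it, then the replicated plant under the feedback~\eqref{eq:nn} is globally exponentially stable for large networks.
\end{corollary}
\begin{proof}
A bounded solution $(a_t)_{t\le0}$ of~\eqref{eq:rec} gives a bounded trajectory $Z_t=\sum_{j\ge1}a_{t-j}A_0^{j-1}B_0$, $t\le0$, of~\eqref{eq:small}. For a continuous globally asymptotically stable system, convergence is uniform on bounded sets. Hence $Z_t=0$ and $a_t=0$, and Theorem~\ref{thm:main} applies.
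\end{proof}

\subsection{Checking stability on average is coNP-hard}
It is natural to ask whether stability of~\eqref{eq:rec} can be expressed by a test that runs in polynomial time. Unless $\mathrm P=\mathrm{NP}$, it cannot.

\begin{theorem}\label{thm:hard}
Given rational matrices $A_0,B_0,H_0$ with $A_0$ Schur stable, it is coNP-hard to decide whether the recursion of the replicated plant is stable. This remains so under the promise that the recursion is either stable or robustly unstable. Consequently, it is coNP-hard to distinguish replicated plants whose loops are globally exponentially stable for large networks from those whose loops have an unbounded trajectory for large networks.
\end{theorem}
\begin{proof}
Computing the clique number is NP-hard for circulant graphs~\cite{cgv}. Take such a graph on $\Zb_P$, in which $i$ and $i-j$ are adjacent when $j\in J$. Let $\nu$ be its clique number and let $2\le q\le P$. We construct a plant whose recursion is stable if $\nu<q$ and robustly unstable if $\nu\ge q$.

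\emph{The plant.} For $1\le j<P$, let $m_j=1$ if $j\in J$ and $m_j=-2P$ otherwise. Let $m_P=\frac32-q$ and $\varepsilon=1/(200P^6)$. Put $k_j=\varepsilon m_j$ for $j<P$ and $k_P=1+\varepsilon m_P$, so that $\sum_j|k_j|<2$. Writing $*$ for causal convolution, the sequence $Q=\sum_{i\ge1}(k/2)^{*i}$ is summable.

Let $\Sigma$ be the lower shift matrix, $f$ the first coordinate vector and $\mathbf 1$ the vector of ones, all of size $P$. Set
\[
A_0=\Sigma+\tfrac12fk^\top,\qquad B_0=\tfrac12ff^\top,\qquad H_0=\mathbf 1k^\top .
\]
The companion matrix $A_0$ is Schur stable because $\sum_j|k_j|<2$. Also $H_0A_0^{j-1}B_0=Q_j\mathbf 1f^\top$. Thus $K_{ij}=Q_iQ_j$, and~\eqref{eq:rec} reads $a=|Q*a|$.

On sequences bounded in the past, the substitution $u=(a+Q*a)/2$ is invertible, with $a=2u-k*u$ and $Q*a=k*u$. Moreover,
\[
u-(k*u)_+=\tfrac12\big(a-|Q*a|\big).
\]
Hence~\eqref{eq:rec} is equivalent to
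\begin{equation}\label{eq:relu}
u_t=\Big(u_{t-P}+\varepsilon\sum_{j=1}^Pm_ju_{t-j}\Big)_+ .
\end{equation}
Similarly,~\eqref{eq:pseudo} implies~\eqref{eq:relu} up to an error of at most $2\eta\sup_{s<t}|u_s|$.

\emph{The case $\nu<q$.} Store the last $P$ values of a solution of~\eqref{eq:relu} in a vector $U\ge0$ indexed by residues modulo $P$. One time step replaces one coordinate $U_i$ by $(U_i+\varepsilon(\mathcal MU)_i)_+$, where
\[
\mathcal M=\mathbf 1\mathbf 1^\top-(2P+1)\bar{\mathcal A}-(q-\tfrac12)I
\]
and $\bar{\mathcal A}$ is the adjacency matrix of the complementary graph. We have $\|\mathcal M\|\le2P^2$. The Motzkin--Straus theorem~\cite{ms} states that $(\mathbf 1^\top U)^2\le\nu\,U^\top(I+\bar{\mathcal A})U$ for $U\ge0$. Therefore $U^\top\mathcal MU\le-\frac12\|U\|^2$.

One step changes $U$ by at most $2P^2\varepsilon\|U\|$ and increases $\|U\|^2$ by at most $2\varepsilon U_i(\mathcal MU)_i+4P^4\varepsilon^2\|U\|^2$. In $P$ consecutive steps starting from $U$, each coordinate is updated once and all intermediate vectors lie within $4P^3\varepsilon\|U\|$ of $U$. The resulting vector $U'$ thus satisfies
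\[
\|U'\|^2\le\|U\|^2+2\varepsilon U^\top\mathcal MU+64P^6\varepsilon^2\|U\|^2\le(1-\varepsilon/2)\|U\|^2 .
\]
So every solution bounded in the past is zero.

\emph{The case $\nu\ge q$.} Fix a maximum clique, and let $(t_l)_{l\in\Zb}$ be the increasing enumeration of the times whose residues lie in it. If $u\ge0$ vanishes at all other times, then at the clique times~\eqref{eq:relu} becomes
\[
u_{t_l}=k_Pu_{t_{l-\nu}}+\varepsilon\sum_{i=1}^{\nu-1}u_{t_{l-i}} .
\]
The coefficients are positive and their sum exceeds one. Hence there is $\zeta>1$ such that the numbers $p_i=\varepsilon\zeta^{-i}$ for $i<\nu$ and $p_\nu=k_P\zeta^{-\nu}$ sum to one. Also $\zeta^\nu\le1/(1-\varepsilon P)\le1.01$.

A vertex outside the clique is nonadjacent to some vertex of the clique. Suppose that $t$ is not a clique time and that the last $\nu$ clique values lie in $[\sigma',2\sigma']$. Their contribution to the argument of the ReLU in~\eqref{eq:relu} is then at most
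\begin{equation}\label{eq:inhib}
\varepsilon\big(2(\nu-1)-2P\big)\sigma'\le-2\varepsilon\sigma' .
\end{equation}
Consequently $u_{t_l}=\zeta^l$, extended by zero, solves~\eqref{eq:relu}. Use it as the history, and consider a continuation with errors at most $2\eta\sup_{s<t}|u_s|$. Put $V_l=\zeta^{-l}u_{t_l}$. The constants in $O(\cdot)$ below depend only on the instance.

We argue by induction over periods of length $P$. Let $t_l$ be the latest clique time. The induction hypothesis is that, for some $s>0$ and $\sigma=s\zeta^l$:
\begin{itemize}
\item the last $\nu$ values of $V$ lie in $[s,1.1s]$;
\item all past values satisfy $|u_t|\le2\sigma$;
\item the values outside the clique in the last period satisfy $|u_t|\le6\eta\sigma$.
\end{itemize}
This holds for the history. For small $\eta$, step by step through the next period, $|u_t|$ stays below $3\sigma$, and by~\eqref{eq:inhib} the argument of the ReLU is negative outside the clique. At those times $|u_t|\le6\eta\sigma$. At the clique times,
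\[
V_{l+j}=\sum_{i=1}^\nu p_iV_{l+j-i}+O(\eta s),\qquad j=1,\ldots,\nu .
\]
Each of these averages gives weight at least $p_*=\min_ip_i$ to $V_l$. The new values therefore lie in an interval of length at most $0.1(1-p_*)s+O(\eta s)$ whose lower end is at least $s-O(\eta s)$. For small $\eta$ the hypothesis is restored, and $\sigma$ is multiplied by at least $\zeta^\nu(1-O(\eta))>1$. Thus $u$, and hence $a$, is unbounded.

The construction takes polynomial time. The last assertion of the theorem follows from parts~1 and~3 of Theorem~\ref{thm:main}.
\end{proof}

\section{Performance and robustness analysis}
The criterion also controls the response to disturbances, including disturbances that depend on the weights.

\begin{corollary}
Let Assumption~\ref{as:plant} hold and let~\eqref{eq:rec} be stable. There are $M$ and $\mu<1$, independent of $N$ and $n$, such that for large networks every trajectory of~\eqref{eq:cl} satisfies
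\[
\|x_t\|\le M\mu^t\|x_0\|+M\sum_{s=0}^{t-1}\mu^{t-1-s}\|w_s\| .
\]
In particular, the loop is input-to-state stable, and its $\ell_2$ gain from $w$ to $x$ is at most $M/(1-\mu)$.
\end{corollary}
\begin{proof}
The estimate is~\eqref{eq:iss}. The bound on the gain follows from Young's convolution inequality.
\end{proof}

\section{Examples}
We close with two plants for which the criterion can be evaluated by hand.

\begin{example}[Scalar dynamics]
Let $A=\gamma I$, $B=\beta I$ and $H=I$, with $|\gamma|<1$ and $\beta>0$. For large networks, the loop is globally exponentially stable if $\beta<1-\gamma$ and has an unbounded trajectory if $\beta>1-\gamma$.
\end{example}
To see this, put $z_t=\beta\sum_{j\ge1}\gamma^{j-1}a_{t-j}$. Then~\eqref{eq:rec} becomes $z_{t+1}=\gamma z_t+\beta|z_t|$. If $0\le\gamma+\beta<1$, nonnegative states stay nonnegative and contract, while negative states either contract or become nonnegative. If $\gamma+\beta<0$, the sign alternates and two steps multiply the state by $\gamma^2-\beta^2\in(0,1)$. In both cases the recursion is stable. If $\gamma+\beta>1$, take the history $a_t=(\gamma+\beta)^t$. For small $\eta$, induction on~\eqref{eq:pseudo} gives $\sup_{s<t}a_s\le2z_t$ and $z_{t+1}\ge(\gamma+\beta-2\beta\eta)z_t$, so the recursion is robustly unstable.

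The peak of the frequency response of this plant is $\beta/(1-|\gamma|)$. For $\gamma$ close to $-1$, the loop is therefore stable even though the peak gain of the plant is arbitrarily large and the network has gain one on typical inputs.

\begin{example}[Zero--one input matrix]
Let $\|A\|\le\lambda<1$ and $H=I$. Following the recipe of~\cite{korda}, let $B$ be a zero--one matrix scaled to unit norm, here with independent fair entries drawn independently of the network. Almost surely $\|B\|_F^2\to2$, so $K=0$. The loop is thus globally exponentially stable for large networks, and it remains so if $B$ is multiplied by any fixed constant.
\end{example}

The results have several limitations. They concern the distribution of the weights and do not certify an individual draw. The exponent $32$ has not been optimized, and the proof of Theorem~\ref{thm:main} gives no explicit value of $N_0$. When the recursion is neither stable nor robustly unstable, we prove only that no decay estimate is uniform in the depth. We also leave open whether stability of~\eqref{eq:rec} is decidable for rational replicated plants.

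\end{document}
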